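```latex
\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Nyquist Theorem for Global Sampled-Data Stabilization\\
of Feedback Linearizable Systems with Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled-data controllers for feedback linearizable systems usually come with local or semiglobal guarantees at sufficiently fast sample rates. We ask which fixed sample periods $h$ permit global stabilization of an exactly known plant $y^{(r)}=f+u$ through a zero-order hold. Suppose that $f$ grows at most linearly, and that any zero-dynamics are globally Lipschitz, contracting, and driven by $y$. The growth constants then define a bandwidth $\Omega$. We prove global exponential stabilizability for every $h<\pi/(\sqrt2\,\Omega)$, in every dimension. If $r\le3$, or if the growth bound involves only derivatives of $y$ of order at most $(r+1)/2$, this extends to the Nyquist range $h<\pi/\Omega$, which is sharp for that class when $r\ge2$. For $r\ge3$, linear growth cannot be replaced by any weaker monotone bound on the gain of $f$. We construct smooth, complete plants whose Jacobians grow arbitrarily slowly and which no controller stabilizes globally at any sample period.
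\end{abstract}

\section{Introduction}
A digital controller holds its output constant between samples. When a nonlinear design fails on such hardware, the fault may lie with the design or with the sample rate itself. To tell the two apart, one must know which sample periods allow a plant to be stabilized by any controller at all.

For linear plants this was settled by Kalman, Ho, and Narendra \cite{khn}. Controllability survives sampling if every natural frequency is below the Nyquist frequency $\pi/h$. It also survives at all longer periods outside a discrete set. Feedback linearizable plants are the closest nonlinear relatives of these, but the linear theory does not transfer, since sampling typically destroys linearizability \cite{ajlms}. Taylor, Dorobantu, Yue, Tabuada, and Ames \cite{taylor} therefore apply the framework of \cite{ntk} to the Euler model of the normal form. They enforce the decrease of a Control Lyapunov Function (CLF) by a convex program, and obtain local practical stability at sufficiently small periods.

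Several results go beyond local statements. Fast sampling preserves controllability on compact sets under a Lie rank condition \cite{sontag}. Global stabilization at small periods is known for triangular systems with linear growth \cite{qian}, for suitable homogeneous systems \cite{grune}, and under Lyapunov hypotheses on a given controller \cite{ntc,kk}. These periods are sufficient for a particular design, which in \cite{qian} also tolerates an unknown nonlinearity. Predictor feedback allows sparse measurements, but its zero-order hold version assumes that global stabilization at some positive period is possible \cite{krstic}. The impossibility theorem of Xue and Guo \cite{xue} rests on model uncertainty. We know of no sharp period for exactly known nonlinear plants of arbitrary order, and of no proof that linear growth is the true boundary for them.

This paper supplies both. The first contribution is a Nyquist theorem for plants in a global normal form with linear growth and contracting zero-dynamics (Theorems \ref{thm:control} and \ref{thm:stab}). It gives global exponential stabilization over an explicit range of periods, with constants that do not depend on the dimension. The range is optimal for the class with relative degree $r\ge2$, constant input gain, and growth confined to derivatives of order at most $(r+1)/2$ (Corollary \ref{cor:sharp}). The second contribution shows that the other half of the linear theory fails for $r\ge3$ (Theorem \ref{thm:escape}). A single globally Lipschitz plant can lose global stabilizability at \emph{all} long periods. With arbitrarily mild superlinear growth, a single plant can lose it at \emph{every} period. Neither finite escape time nor uncertainty is involved.

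Three of the tools are borrowed. Freezing coefficients and applying Schauder's theorem is classical \cite{davison}. The use of a weak observability inequality for stabilization follows \cite{twx}. Comparing Wirtinger's inequality with a bandwidth estimate comes from irregular sampling \cite{groch}, and has relatives in period bounds \cite{yorke} and spline approximation \cite{sande}.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $s_+=\max\{s,0\}$. Consider a system in the global normal form
\begin{equation}\label{eq:sys}
P(\tfrac{d}{dt})\,y=f(\xi)+b(\xi)u,\qquad \dot z=q(y,z),
\end{equation}
with $y,u\in\R^m$. Here $P(s)=s^r+\sum_{j<r}P_js^j$ is a real polynomial of degree $r\ge1$. The state is $\xi=(\eta,z)\in\R^n$, where $\eta=(\eta_0,\dots,\eta_{r-1})$ and $\eta_j=y^{(j)}$. The zero-coordinate $z$ may be absent. The main case is $P(s)=s^r$, and other choices allow a known linear part to be separated from $f$.

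\begin{assumption}[\textit{Linear Growth}]\label{as:growth}
The functions $f$ and $b$ are locally Lipschitz. The gain $b$ is scalar with $0<b_-\le b\le b_+$, and for nonnegative constants $L_j,L_z,M$,
\begin{equation}\label{eq:growth}
|f(\xi)|\le\sum_{j=0}^{r-1}L_j|\eta_j|+L_z|z|+M .
\end{equation}
The function $q$ is $C^1$ with bounded Jacobian and $q(0,0)=0$. For some $\alpha>0$ and $\beta\ge0$, it satisfies $D_zq+D_zq^\top\preceq-2\alpha I$ and $\|D_yq\|\le\beta$ everywhere.
\end{assumption}

This assumption is in force through Section \ref{sec:stab}.

\begin{definition}[\textit{Bandwidth}]
Let $\bar L_0=L_0+\beta L_z/\alpha$, or $\bar L_0=L_0$ if $z$ is absent. The \emph{bandwidth} $\Omega$ is the largest nonnegative solution of
\[
\Omega^r=\bar L_0+\sum_{j=1}^{r-1}L_j\Omega^j .
\]
\end{definition}

\begin{remark}
For the oscillator $\ddot y=-\omega^2y+u$ with $P(s)=s^2$, the bandwidth is $\omega$. In general, \eqref{eq:growth} restricts the size of $f$ and not its slope. The trajectories need not be bandlimited.
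\end{remark}

\section{Sampled-Data Control}
For a sample period $h>0$, the input is $u(t)=u_k$ on $[kh,(k+1)h)$. Solutions exist for all time by linear growth. The samples obey $\xi_{k+1}=F_h(\xi_k,u_k)$, where $F_h$ is the exact discrete map.

\begin{definition}[\textit{Global Exponential Stabilizability}]
The system is \emph{globally exponentially stabilizable at period $h$} if there are a map $k_h:\R^n\to\R^m$ and constants $C,c>0$ such that the inputs $u_k=k_h(\xi_k)$ give
$|\xi(t)|+|u(t)|\le Ce^{-ct}|\xi(0)|$
for all initial states and all $t\ge0$.
\end{definition}

\begin{definition}[\textit{Nyquist Condition}]
Let $\kappa=\pi/h$. The period $h$ satisfies the \emph{Nyquist condition} if at least one of the following holds:
\begin{enumerate}
\item[(N1)] $P(s)=s^r$, $b\equiv1$, $L_j=0$ for all $j>(r+1)/2$, and $\kappa>\Omega$.
\item[(N2)] $P(s)=s^r$, $b\equiv1$, and $\kappa>\sqrt2\,\Omega$.
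\item[(N3)] $P(s)=s^r$, $m=1$, and $\kappa>2\sqrt2\,\Omega$.
\item[(N4)] $b\equiv1$, $L_j=0$ for all $j\ge1$, and the imaginary parts $\nu_1,\dots,\nu_r$ of the roots of $P$ satisfy $|\nu_i|<\kappa$ and $\prod_i(\kappa^2-\nu_i^2)>\bar L_0^2$.
\end{enumerate}
\end{definition}

\begin{remark}
The restriction on $L_j$ in (N1) is vacuous for $r\le3$. Case (N3) permits a state-dependent input gain. For $f=0$, case (N4) is the classical linear condition. It places no bound on the real parts of the roots of $P$.
\end{remark}

We study $F_h$ through a family of linear systems. A \emph{frozen system} is a time-varying system on $\R$ of the form
\begin{equation}\label{eq:frozen}
P(\tfrac{d}{dt})\,y=\sum_{j=0}^{r-1}a_j(t)\eta_j+a_z(t)z+b(t)u,\qquad \dot z=E(t)y+H(t)z.
\end{equation}
Its coefficients are measurable and satisfy
\[
\|a_j\|\le L_j,\quad \|a_z\|\le L_z,\quad \|E\|\le\beta,\quad H+H^\top\preceq-2\alpha I,\quad \|H\|\le\sup\|D_zq\|,
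\]
and $b(t)\in[b_-,b_+]$. When the plant has $b\equiv1$, we take $b_-=b_+=1$.

Write \eqref{eq:frozen} as $\dot\xi=A(t)\xi+B(t)u$. An \emph{adjoint solution} $p=(p_0,\dots,p_{r-1},p_z)$ solves $\dot p=-A^\top p$. With $\psi=p_{r-1}$, we have
\begin{equation}\label{eq:dual}
p(Nh)^\top\xi(Nh)=p(0)^\top\xi(0)+\sum_{k=0}^{N-1}o_k^\top u_k,
\qquad o_k=\int_{kh}^{(k+1)h}b\psi\,dt .
\end{equation}
We call $p$ \emph{hidden} on an interval if $o_k=0$ for every sample interval in it. Hidden solutions describe the directions that held inputs cannot affect. They must oscillate at the sample rate, and the next lemma shows that the growth bound leaves them little room to do so.

\begin{lemma}\label{lem:liouville}
Let $h$ satisfy the Nyquist condition. There is $\sigma_0>0$ with the following property. If an adjoint solution of a frozen system is hidden on $\R$, and $e^{-\sigma t}p(t)$ is bounded on $\R$ for some real $\sigma\le\sigma_0$, then $p=0$. If $z$ is absent, every $\sigma_0>0$ has this property.
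\end{lemma}

This yields estimates on a finite horizon that are uniform over the family.

\begin{lemma}\label{lem:obs}
Let $h$ satisfy the Nyquist condition. There are $N$ and $C_0>0$ such that every adjoint solution of every frozen system satisfies, with $o=(o_0,\dots,o_{N-1})$,
\begin{equation}\label{eq:weakobs}
|p(0)|\le\tfrac14|p(Nh)|+C_0|o| .
\end{equation}
If $z$ is absent, they can be chosen so that also $|p(Nh)|\le C_0|o|$.
\end{lemma}

All lemmas are proved in the appendix.

\section{Stabilization}\label{sec:stab}
We begin with plants that have no zero-dynamics. For these, the exact sampled model is globally controllable in a fixed number of steps.

\begin{theorem}\label{thm:control}
Suppose that Assumption \ref{as:growth} holds, $z$ is absent, and $h$ satisfies the Nyquist condition. There are $N$ and $C$ such that any state $\xi^0$ is steered exactly to any state $\xi^1$ by inputs $\mathbf u=(u_0,\dots,u_{N-1})$ with $|\mathbf u|\le C(|\xi^0|+|\xi^1|+M)$.
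\end{theorem}

\begin{proof}
We first write the plant in frozen form, retaining $z$ for later use. For $\varepsilon>0$, let $\mu(\xi)$ be the right side of \eqref{eq:growth} plus $\varepsilon$, and set
\[
a_j(\xi)=\frac{L_j\,f(\xi)\,\eta_j^\top}{\mu(\xi)(|\eta_j|+\varepsilon)},\qquad
a_z(\xi)=\frac{L_z\,f(\xi)\,z^\top}{\mu(\xi)(|z|+\varepsilon)} .
\]
Since $|f|\le\mu$ and $0\le x-x^2/(x+\varepsilon)\le\varepsilon$ for $x\ge0$, the remainder $d=f-\sum_ja_j\eta_j-a_zz$ satisfies
\begin{equation}\label{eq:d}
|d(\xi)|\le M+\varepsilon\Big(1+L_z+\sum_jL_j\Big).
\end{equation}
Let $E(\xi)$ and $H(\xi)$ be the averages of $D_yq$ and $D_zq$ on the segment from $0$ to $(y,z)$, so that $q=Ey+Hz$. All these coefficients are continuous in $\xi$ and obey the bounds required in \eqref{eq:frozen}.

Evaluate them, together with $b$ and $d$, along a continuous path $\bar\xi:[0,Nh]\to\R^n$, with $N$ from Lemma \ref{lem:obs}. This gives a frozen system with a known additive term $d$. Let $G$ be its matrix from $\mathbf u$ to $\xi(Nh)$. By \eqref{eq:dual}, $G^\top p(Nh)=o$. Lemma \ref{lem:obs} therefore shows that $G^+=G^\top(GG^\top)^{-1}$ exists and has norm at most $C_0$.

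Take $\varepsilon=|\xi^0|+|\xi^1|+M$. If this is zero, $\mathbf u=0$ works. Otherwise, let $\xi^{\rm free}$ be the endpoint reached from $\xi^0$ with the term $d$ and zero input, and choose $\mathbf u=G^+(\xi^1-\xi^{\rm free})$. Then $|\mathbf u|\le C\varepsilon$ with $C$ independent of $\bar\xi,\xi^0,\xi^1$. The resulting trajectory $\xi$ joins $\xi^0$ to $\xi^1$.

The map $\bar\xi\mapsto\xi$ is continuous in the supremum norm. Its range is bounded and equi-Lipschitz, hence relatively compact. Schauder's theorem gives a fixed point, which is the solution of \eqref{eq:sys} under the corresponding held inputs.
\end{proof}

With zero-dynamics, exact steering is replaced by a contraction. This is enough to construct a CLF for the exact model.

\begin{theorem}\label{thm:stab}
Suppose that Assumption \ref{as:growth} holds with $M=0$, and that $h$ satisfies the Nyquist condition. There are a function $V$, a controller $k_h$, and a constant $C$ such that for all $\xi\in\R^n$,
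\begin{equation}\label{eq:clf}
|\xi|^2\le V(\xi)\le C|\xi|^2,\qquad
V(F_h(\xi,k_h(\xi)))-V(\xi)\le-\tfrac12|\xi|^2-|k_h(\xi)|^2 .
\end{equation}
In particular, \eqref{eq:sys} is globally exponentially stabilizable at period $h$.
\end{theorem}

\begin{proof}
Fix $\xi^0\ne0$. For any frozen system started at $\xi^0$, the minimax theorem, \eqref{eq:dual}, and \eqref{eq:weakobs} give
\[
\min_{|\mathbf u|\le C_0|\xi^0|}|\xi(Nh)|
=\max_{|p(Nh)|\le1}\big(p(0)^\top\xi^0-C_0|\xi^0||o|\big)\le\tfrac14|\xi^0| .
\]
The unique minimizer of $|\xi(Nh)|^2+|\mathbf u|^2/(4C_0)^2$ thus satisfies
\[
|\xi(Nh)|\le\tfrac{\sqrt2}{4}|\xi^0|,\qquad |\mathbf u|\le\sqrt2\,C_0|\xi^0|,
\]
and it depends continuously on the coefficients. Use this input in the fixed point argument of Theorem \ref{thm:control}. Since $M=0$, by \eqref{eq:d} we may take $\varepsilon$ so small that $d$ moves the endpoint by at most $|\xi^0|/10$. We obtain held inputs for \eqref{eq:sys} with $|\mathbf u|\le\sqrt2\,C_0|\xi^0|$ and $|\xi_N|\le|\xi^0|/2$.

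Let $V(\xi)$ be the infimum of $\sum_{k\ge0}(|\xi_k|^2+|u_k|^2)$ over all input sequences applied from $\xi$. Repeating the contraction, and bounding intermediate states by Gronwall's inequality, gives the first part of \eqref{eq:clf}. Set $k_h(0)=0$. For $\xi\neq0$, let $k_h(\xi)$ be the first input of a sequence of cost at most $V(\xi)+|\xi|^2/2$. The tail of that sequence gives the second part.

Hence $V(\xi_{k+1})\le(1-\frac1{2C})V(\xi_k)$ and $|u_k|^2\le V(\xi_k)$. Gronwall's inequality extends the decay to times between samples.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $r\ge2$, $m\ge1$, and $\Omega_0>0$. Consider the plants with $P(s)=s^r$ and $b\equiv1$ that satisfy Assumption \ref{as:growth} with $M=0$, with $L_j=0$ for $j>(r+1)/2$, and with $\Omega\le\Omega_0$. They are all globally exponentially stabilizable at period $h$ if and only if $h<\pi/\Omega_0$.
\end{corollary}

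\begin{proof}
Sufficiency is case (N1). Suppose instead that $\kappa\le\Omega_0$. Take $f=(i\kappa)^ry$ for even $r$, and $f=(i\kappa)^{r-1}\dot y$ for odd $r$, with no zero-dynamics. This real linear plant has bandwidth $\kappa$ and belongs to the class. Each of its $m$ channels has one input and has $\pm i\kappa$ among its eigenvalues. After sampling, the eigenvalue $-1$ of a channel has two independent real left eigenvectors. Some nonzero combination $\ell$ of them annihilates the sampled input vector. Then $|\ell^\top\xi_k|$ is constant for all inputs.
\end{proof}

\begin{remark}
The controller $k_h$ uses the exact model and may be discontinuous, and the constants $N$ and $C$ are not explicit. The steering problem does have a useful property when, in Theorem \ref{thm:control}, $b\equiv1$ and $f$ is $C^1$ with $\|D_{\eta_j}f\|\le L_j$. The linearization along every trajectory is then a frozen system. By Lemma \ref{lem:obs}, the cost $J(\mathbf u)=\frac12|\xi_N-\xi^1|^2$ satisfies $|\nabla J|^2\ge2J/C_0^2$. Every stationary point of $J$ therefore solves the problem exactly.
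\end{remark}

As an illustration, consider the system simulated in \cite{taylor} at $h=0.2$:
\[
\ddot y=10\sin y+u,\qquad \dot z=y^2-z .
\]
Its output subsystem has $\Omega=\sqrt{10}$, so Theorem \ref{thm:stab} applies to it for all $h<\pi/\sqrt{10}\approx0.99$. The coordinate $z$ is a stable linear filter of $y^2$ and does not feed back. The whole system is thus globally asymptotically stabilized at each of these periods.

\section{Limits of Sampled-Data Control}
The linear plant in Corollary \ref{cor:sharp} fails only at isolated periods. We now construct nonlinear plants for which no longer period helps.

\begin{definition}[\textit{Escape}]
A plant \emph{escapes at period $h$} if there is a nonempty open set of initial states from which the solution is unbounded under every piecewise constant input whose holds all last at least $h$.
\end{definition}

Escape rules out global stabilization by every controller with such holds, including those with memory or with event-triggered sample times.

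The construction starts from a scalar third-order plant. Let $\lambda=2-\sqrt3$, and consider
\begin{equation}\label{eq:model}
y^{(3)}=f_0(\eta)+u,\qquad f_0(\eta)=\lambda\eta_0-\eta_1+\lambda\eta_2+(\e ta_2-\lambda\eta_1)_+ .
\end{equation}
In the coordinates $v=\dot y-\lambda y$, $\dot v$, and $Y=\ddot y+y$, it reads
\begin{equation}\label{eq:rect}
\ddot v=-v+(\dot v)_++u,\qquad \dot Y=\lambda Y+(\dot v)_++u .
\end{equation}
An input large enough to pull down the unstable mode $Y$ also makes $v$ ring. The ringing grows at exactly the rate $\lambda$, and it drives $Y$ through a rectifier. Over a long hold, it pushes $Y$ up by more than the input pulls it down. To state this precisely, define
\[
W(\eta)=Y-8\,|(v,\dot v)|,\qquad T_0=1600 .
\]
The function $W$ is Lipschitz, and $W(\eta)\le\sqrt2\,|\eta|$. We have not tried to optimize $T_0$.

\begin{lemma}\label{lem:model}
If $W(\eta(0))\ge0$ and $u$ is constant, the solution of \eqref{eq:model} satisfies $W(\eta(t))\ge4(|\eta(0)|+|u|)$ for all $t\ge T_0$.
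\end{lemma}

Next, we let this mechanism run slightly faster at larger states. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Take a finite or infinite sequence with $s_1\ge2$ and $s_{j+1}\ge4s_j^2$, and put
\[
\omega(s)=\sum_j\chi(s/s_j).
\]
For $s\ge1$, at most one term of this sum changes between $s$ and $s^2$. Hence, as $s\to\infty$,
\begin{equation}\label{eq:slow}
\omega(s^2)/\omega(s)\to1,\qquad \omega(s)=O(\log\log s).
\end{equation}
Let $\varsigma$ be smooth, with $\varsigma=0$ on $(-\infty,0]$, $0\le\varsigma'\le1$, and $|\varsigma(s)-s_+|\le1$. With $\omega=\omega(|\eta|)$, define the smooth plant $y^{(3)}=f(\eta)+u$ by
\begin{equation}\label{eq:plant}
f(\eta)=\lambda\omega^3\eta_0-\omega^2\eta_1+\lambda\omega\eta_2+\varsigma(\omega\eta_2-\lambda\omega^2\eta_1).
\end{equation}
We have $|f(\eta)|=O(|\eta|(\log\log|\eta|)^3)$, so solutions exist for all time by Osgood's criterion. For $|\eta|\ge2s_1$, let $\hat\eta=(\eta_0,\eta_1/\omega,\eta_2/\omega^2)$, and define
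\[
\mathcal S_R=\{\eta:\ |\eta|\ge2s_1,\ W(\hat\eta)\ge0,\ |\hat\eta|\ge R\}.
\]

\begin{lemma}\label{lem:transfer}
The following holds for all large $R$. Let $\eta(0)\in\mathcal S_R$, let $u$ be constant, and set $\bar\omega=\omega(|\hat\eta(0)|+|u|)$. Then for all $t\in[T_0/\bar\omega,\,2T_0/\bar\omega]$, the solution of the plant \eqref{eq:plant} satisfies $\eta(t)\in\mathcal S_R$ and $|\hat\eta(t)|\ge2|\hat\eta(0)|$.
\end{lemma}

\begin{theorem}\label{thm:escape}
Let $r\ge3$ and $m\ge1$, and consider plants $y^{(r)}=f(\eta)+u$ with $f$ smooth and $f(0)=0$.
\begin{enumerate}
\item[(a)] There is a globally Lipschitz $f$, with $M=0$ and bandwidth less than $2$, such that the plant escapes at every period $h\ge T_0$.
\item[(b)] Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is an $f$ with $\|Df(\eta)\|\le\gamma(|\eta|)$ such that the plant has no finite escape time and escapes at every period $h>0$.
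\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $r=3$ and $m=1$. In general, apply the same construction to the first component of $y^{(r-3)}$, and set the other components of $f$ to zero.

Take \eqref{eq:plant}, a value of $R$ allowed by Lemma \ref{lem:transfer}, and $h\ge T_0/\omega(R)$. Consider a hold of finite length at least $h$ that starts in $\mathcal S_R$. Its length is at least $T_0/\bar\omega$. If it is at most $2T_0/\bar\omega$, apply the lemma once. Otherwise, apply the lemma for the time $T_0/\bar\omega$ and repeat. The new value of $\bar\omega$ is no smaller, so the remaining time is again long enough. This procedure ends, because $|\hat\eta|$ doubles at each stage and the solution is bounded during the hold.

Every hold therefore ends in $\mathcal S_R$, with $|\hat\eta|$ at least doubled. An infinite hold can be split into finite ones. Since $|\eta|\ge|\hat\eta|$, the solution is unbounded. The set $\mathcal S_R$ has interior points: for large $s$, it contains a neighborhood of the positive multiple of $(1,\lambda\omega(s),\lambda^2\omega(s)^2)$ with norm $s$. Thus the plant escapes at period $h$.

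For (a), use a sequence with one term, so that $\omega\le1$ and $\omega(R)=1$ for large $R$. Then $f$ is globally Lipschitz, and \eqref{eq:growth} holds with $L_0=\lambda$, $L_1=L_2=1+\lambda$, and $M=0$. The inequality $2^3>6+7\lambda$ shows that $\Omega<2$.

For (b), use an infinite sequence, so that $\omega(R)\to\infty$ and every $h>0$ is covered. The product $s\omega'(s)$ is bounded independently of the sequence. Hence $\|Df(\eta)\|\le Cj^3$ for $s_j\le|\eta|\le s_{j+1}$, with $C$ independent of the sequence, while $f=0$ for $|\eta|\le s_1$. Choose the $s_j$ so that $\gamma(s_j)\ge Cj^3$.
\end{proof}

\begin{corollary}
Let $r\ge3$, $m\ge1$, and let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent:
\begin{enumerate}
\item[(i)] Every smooth plant $y^{(r)}=f(\eta)+u$ with $|f(\eta)|\le|\eta|\gamma(|\eta|)$ is globally asymptotically stabilizable at some fixed sample period, which may depend on the plant.
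\item[(ii)] The function $\gamma$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\gamma$ is bounded, use Theorem \ref{thm:stab} with (N2). If not, use Theorem \ref{thm:escape}(b).
\end{proof}

This is a statement about the whole class. An individual superlinear plant may still be stabilizable at a fixed period.

\section{Conclusions}
For normal forms with linear growth and contracting zero-dynamics, a bandwidth computed from the growth constants gives an explicit range of periods for global exponential stabilization. With constant input gain, $r\ge2$, and growth confined to low derivatives, this range is exactly the Nyquist range. For $r\ge3$, no controller can remove the need for linear growth across the class, even with a perfect model. We have not determined the best constants in (N2) and (N3), or the growth threshold for $r\le2$. It also remains to determine how closely a single convex program per sample, as in \cite{taylor}, can approach the Nyquist period.

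\section*{Proofs of Lemmas}
We use the following compactness fact. The coefficients in \eqref{eq:frozen} range over a compact convex set. Any sequence of frozen systems therefore has a subsequence whose coefficients converge weak-$*$ to those of a frozen system. By the Arzel\`a--Ascoli theorem, adjoint solutions with convergent initial values then converge locally uniformly to an adjoint solution of the limit. Their integrals $o_k$ converge as well.

\begin{proof}[Proof of Lemma \ref{lem:liouville}]
Put $\ell_j=L_j$ for $j\ge1$ and $\ell_0=L_0+\beta L_z/(\alpha-\sigma_0)$. Choose $\sigma_0\in(0,\alpha)$ so small that the Nyquist condition holds with $\ell_0$ in place of $\bar L_0$. If $z$ is absent, let $\ell_0=L_0$ and let $\sigma_0$ be arbitrary. In this proof, $\Omega$ is the bandwidth computed from the $\ell_j$. With $p_{-1}=0$ and the Kronecker symbol $\delta_{j0}$, the adjoint equations are
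\[
-\dot p_j=p_{j-1}+(a_j^\top-P_jI)\psi+\delta_{j0}E^\top p_z,\qquad
-\dot p_z=H^\top p_z+a_z^\top\psi .
\]
Suppose that $p\ne0$ has the properties in the lemma.

\emph{Step 1: Localization.} For small $\varepsilon>0$, set
\[
w(t)=\frac{e^{-\sigma t}}{\cosh\varepsilon t},\qquad S=\frac{d}{dt}+\sigma,\qquad \varphi=w\psi .
\]
Then $wp\in H^1(\R)$. Write $\|\cdot\|_2$ for the $L^2(\R)$ norm. All constants below are independent of $\varepsilon$. Multiplying the equation for $p_z$ by $w^2p_z^\top$ and integrating gives
\[
(\alpha-\sigma-\varepsilon)\|wp_z\|_2\le L_z\|\varphi\|_2 .
\]
An adjoint solution with $\psi=0$ and $p_z=0$ on an interval vanishes there, because $p_{j-1}=-\dot p_j$. By compactness,
$|p(t)|^2\le C\int_t^{t+1}(|\psi|^2+|p_z|^2)$
for all $t$. The weight $w$ varies by a bounded factor on unit intervals. Consequently,
\begin{equation}\label{eq:equiv}
\|wp\|_2+\|S\varphi\|_2\le C\|\varphi\|_2 ,
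\end{equation}
and in particular $\varphi\ne0$. We now have
\[
-S(wp_j)=wp_{j-1}-P_j\varphi+g_j,\qquad
g_j=a_j^\top\varphi+\delta_{j0}E^\top wp_z+\varepsilon\tanh(\varepsilon t)\,wp_j .
\]
Take unitary Fourier transforms, with frequency $\theta$ and $s=\sigma+i\theta$. Multiplying the $j$th equation by $(-s)^j$ and summing yields
\begin{equation}\label{eq:fourier}
P(-s)\,\widehat\varphi=\sum_{j=0}^{r-1}(-s)^j\,\widehat g_j,\qquad
\|g_j\|_2\le(\ell_j+O(\varepsilon))\|\varphi\|_2 .
\end{equation}

\emph{Step 2: Hidden solutions oscillate.} Wirtinger's inequality states that $\int|\dot\Phi|^2\ge(\pi/l)^2\int|\Phi|^2$ for an $H^1$ function vanishing at both ends of an interval of length $l$. Note also that $\|S\Phi\|_2^2=\|\dot\Phi\|_2^2+\sigma^2\|\Phi\|_2^2=\|S^*\Phi\|_2^2$.

If $m=1$, then $\psi$ has a zero in each sample interval, since $b>0$. The gaps between zeros are at most $2h$, so
\begin{equation}\label{eq:half}
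\|S\varphi\|_2\ge(\kappa/2)\|\varphi\|_2 .
\end{equation}
If $b\equiv1$, the primitive $\int_0^t\psi$ vanishes on $h\Z$, and hence is $O(e^{\sigma t})$. Thus $\Phi=w\int_0^t\psi$ belongs to $H^1(\R)$, and
\begin{equation}\label{eq:wirt}
\|S\Phi\|_2^2\ge(\kappa^2+\sigma^2)\|\Phi\|_2^2,\qquad S\Phi=\varphi-\varepsilon\tanh(\varepsilon t)\,\Phi .
\end{equation}
It follows that $\|S\Phi-\varphi\|_2=O(\varepsilon)\|\varphi\|_2$. Using $\langle\varphi,S\Phi\rangle\le\|S\varphi\|_2\|\Phi\|_2$, we obtain
\begin{equation}\label{eq:full}
\|S\varphi\|_2\ge(\kappa-O(\varepsilon))\|\varphi\|_2 .
\end{equation}

\emph{Step 3: Cases (N2) and (N3).} Let $\Omega_\varepsilon>0$ be the bandwidth of the constants $\ell_j+C\varepsilon$ in \eqref{eq:fourier}, so that $\Omega_\varepsilon\to\Omega$. Where $|s|\ge\Omega_\varepsilon$, we have
\[
|s||\widehat\varphi|\le\sum_j\Omega_\varepsilon^{\,j-r+1}|\widehat g_j|,
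\]
and the right side has norm at most $\Omega_\varepsilon\|\varphi\|_2$. Elsewhere, $|s||\widehat\varphi|\le\Omega_\varepsilon|\widehat\varphi|$. Therefore $\|S\varphi\|_2\le\sqrt2\,\Omega_\varepsilon\|\varphi\|_2$. As $\varepsilon\to0$, this contradicts \eqref{eq:full} under (N2), and \eqref{eq:half} under (N3).

\emph{Step 4: Case (N1).} For $r=1$, \eqref{eq:fourier} gives $\|S\varphi\|_2\le(\Omega+O(\varepsilon))\|\varphi\|_2$, which contradicts \eqref{eq:full}. For the remaining cases, scale $p$ so that $\|S\Phi\|_2=1$. Let $\mu$ be the probability measure $|\widehat{S\Phi}|^2d\theta$, and let $\mathcal B=\{\theta:|s|\le R\}$. By \eqref{eq:wirt} and \eqref{eq:equiv},
\begin{equation}\label{eq:mu}
\int|s|^{-2}d\mu\le\frac1{\kappa^2+\sigma^2},\qquad
\mu(\mathcal B)\ge1-C(R^{-1}+\varepsilon)^2 .
\end{equation}
On $\mathcal B$, we may replace $\widehat\varphi$ by $\widehat{S\Phi}$ in \eqref{eq:fourier}, with an $L^2$ error $O_R(\varepsilon)$.

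Assume (N1) with $r\ge2$, and define $\rho$ by $\rho^{r-1}=\int_{\mathcal B}|s|^{r-1}d\mu$. Take absolute values in \eqref{eq:fourier}, multiply by $|\widehat{S\Phi}|/|s|$, and integrate over $\mathcal B$. This multiplier has $L^2$ norm at most $1/\kappa$, so the Cauchy--Schwarz inequality gives
\[
\rho^{r-1}\le\frac{\ell_0}{\kappa}+\sum_{j=1}^{r-1}\ell_j\Big(\int_{\mathcal B}|s|^{2j-2}d\mu\Big)^{1/2}+O_R(\varepsilon)
\le\frac{\ell_0}{\kappa}+\sum_{j=1}^{r-1}\ell_j\rho^{j-1}+O_R(\varepsilon).
\]
The second step is H\"older's inequality, which applies because $2j-2\le r-1$ whenever $\ell_j\ne0$. H\"older's inequality also gives
\[
\mu(\mathcal B)\le\Big(\int_{\mathcal B}|s|^{r-1}d\mu\Big)^{\frac2{r+1}}\Big(\int|s|^{-2}d\mu\Big)^{\frac{r-1}{r+1}}
\le(\rho/\kappa)^{\frac{2(r-1)}{r+1}} .
\]
Fix $\kappa'\in(\Omega,\kappa)$. By \eqref{eq:mu}, there is an $R$ for which $\rho\ge\kappa'$ for all small $\varepsilon$. Dividing by $\rho^{r-1}$ and letting $\varepsilon\to0$ gives $1\le\sum_j\ell_j(\kappa')^{j-r}$. This contradicts $\kappa'>\Omega$.

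\emph{Step 5: Case (N4).} Let $\Theta(x)=\prod_i(x-\nu_i^2)$ for $x\ge\max_i\nu_i^2$, and $\Theta(x)=0$ otherwise. This function is continuous, convex, and nondecreasing, with $\Theta(0)=0$. Grouping conjugate roots shows that $|P(-s)|^2\ge\Theta(\theta^2)$. Jensen's inequality and \eqref{eq:fourier} now give
\[
\Theta\Big(\int_{\mathcal B}\theta^2d\mu\Big)\le\int_{\mathcal B}|P(-s)|^2d\mu\le\ell_0^2+O_R(\varepsilon).
\]
By Cauchy--Schwarz and \eqref{eq:mu},
$\int_{\mathcal B}\theta^2d\mu\ge\mu(\mathcal B)^2(\kappa^2+\sigma^2)-\sigma^2$.
Letting $\varepsilon\to0$ and then $R\to\infty$ yields $\Theta(\kappa^2)\le\ell_0^2$, contrary to (N4).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obs}]
Let $\Lambda>0$ bound $\|A(t)\|$ over all frozen systems. Take $\sigma_0$ from Lemma \ref{lem:liouville}, with $\sigma_0=2\Lambda$ if $z$ is absent. We claim that for all large $T\in h\Z$, every nonzero adjoint solution hidden on $[0,T]$ satisfies
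\begin{equation}\label{eq:grow}
|p(T)|>e^{\sigma_0T/2}|p(0)| .
\end{equation}
Suppose that there are counterexamples with $T\to\infty$. For each of them, $g=\log|p|$ is $\Lambda$-Lipschitz. Put
\[
l=\sqrt T,\qquad K=2(\Lambda+\sigma_0),\qquad \vartheta(t)=\sigma_0t+(K/l)(l-t)_+^2,
\]
and let $t_*$ maximize $g-\vartheta$ on $[0,T]$. Comparison with the value at $t=l$ shows that $t_*\ge l/2$. On $[T-l,T]$ we have $g-\vartheta\le g(0)-\sigma_0T/2+O(l)$, whereas the value at $l$ is at least $g(0)-O(l)$. Thus $t_*\le T-l$ for large $T$. Moreover, $\vartheta'(t_*)\in[\sigma_0-K,\sigma_0]$, and
\[
g(t_*+t)-g(t_*)\le\vartheta'(t_*)\,t+(K/l)t^2\qquad\text{for }|t|\le l/2 .
\]
Normalize $|p(t_*)|=1$, and shift time by a multiple of $h$ so that $t_*\in[0,h]$. By compactness, a subsequence converges to a nonzero adjoint solution that is hidden on $\R$. It satisfies $|p(t)|\le Ce^{\sigma t}$, where $\sigma\le\sigma_0$ is a limit of the slopes $\vartheta'(t_*)$. This contradicts Lemma \ref{lem:liouville} and proves the claim.

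Fix such a $T=Nh$ with $e^{\sigma_0T/2}\ge4$. If \eqref{eq:weakobs} failed for every $C_0$, compactness would give a solution hidden on $[0,T]$ with $|p(0)|=1$ and $|p(T)|\le4$. This contradicts \eqref{eq:grow}.

If $z$ is absent, \eqref{eq:grow} is incompatible with $|p(T)|\le e^{\Lambda T}|p(0)|$. No nonzero solution is then hidden on $[0,T]$, and compactness gives $|p(T)|\le C_0|o|$ after enlarging $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:model}]
Let $x=(v-u,\dot v)$ and $a=Y+u/\lambda$. By \eqref{eq:rect},
\[
\dot x_1=x_2,\qquad \dot x_2=-x_1+(x_2)_+,\qquad \dot a=\lambda a+(x_2)_+ .
\]
In particular, $0\le\frac{d}{dt}|x|\le(x_2)_+$. A nonzero solution $x$ crosses the lower half-plane in time $\pi$ with no change of amplitude. It crosses the upper half-plane in time $2\pi/\sqrt3$, gaining the factor $\Gamma=e^{\pi/\sqrt3}<7$. Hence $x(t+\tau)=\Gamma x(t)$ with $\tau=\pi+2\pi/\sqrt3$. Our choice of $\lambda$ is exactly the one for which $e^{\lambda\tau}=\Gamma$. Since $|x|$ is nondecreasing,
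\[
|x(0)|/7\le e^{-\lambda t}|x(t)|\le7|x(0)|\qquad\text{for }t\ge0 .
\]
The function $c=a-|x|$ satisfies $\dot c\ge\lambda c+\lambda|x|$. As $\lambda>1/4$, this implies $e^{-\lambda t}c(t)\ge c(0)+t|x(0)|/28$.

Write $Y_0=Y(0)$. The hypothesis $W(\eta(0))\ge0$ gives $|u|\le|x(0)|+Y_0/8$. Therefore
\[
c(0)\ge Y_0-4|u|-|x(0)|\ge Y_0/2-5|x(0)| .
\]
Also, $|(v,\dot v)|\le|x|+|u|$, so $W\ge c-7|x|-12|u|$. For $t\ge T_0$ we have $t/28-54\ge2$, and thus
\begin{align*}
W(\eta(t))&\ge e^{\lambda t}\big(Y_0/2+(t/28-54)|x(0)|\big)-12|u|\\
&\ge e^{\lambda t}\big(Y_0/4+2|u|\big)-12|u|\ \ge\ 8Y_0+4|u| .
\end{align*}
Finally, $(1+\lambda^2)y=Y-\lambda v-\dot v$, $\dot y=\lambda y+v$, and $\ddot y=\lambda\dot y+\dot v$. At $t=0$ these give $|y|\le9Y_0/8$, $|\dot y|\le Y_0/2$, and $|\ddot y|\le Y_0/3$. Hence $|\eta(0)|\le2Y_0$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
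All $o(\cdot)$ terms refer to $R\to\infty$, uniformly in $\eta(0)\in\mathcal S_R$ and $u\in\R$. For large $R$ we have $\bar\omega\ge1$. Put
\[
\tilde u=u/\bar\omega^3,\qquad \varrho=|\hat\eta(0)|+|\tilde u|\ge R .
\]
By \eqref{eq:slow}, $\varrho\le|\hat\eta(0)|+|u|\le\varrho^2$ for large $R$. It follows that $\bar\omega=O(\log\log\varrho)$, and that $\omega(s)/\bar\omega=1+o(1)$ for all $s\in[\sqrt\varrho,\varrho^2]$.

For a state $\eta$, write $\zeta=(\eta_0,\eta_1/\bar\omega,\eta_2/\bar\omega^2)$ and $\rho=\omega(|\eta|)/\bar\omega$. Whenever $|\eta|\le\varrho^2$,
\begin{equation}\label{eq:alt}
\text{either}\quad\rho=1+o(1),\qquad\text{or}\quad|\zeta|\le|\eta|\le\sqrt\varrho\ \text{ and }\ \rho\le1 .
\end{equation}
Since $|\eta(0)|\le\omega(|\eta(0)|)^2|\hat\eta(0)|$, we have $|\eta(0)|\le\varrho^2$ for large $R$. Also, $\zeta(0)=\operatorname{diag}(1,\rho,\rho^2)\hat\eta(0)$ and $|\hat\eta(0)|\le|\eta(0)|$. Either alternative in \eqref{eq:alt} thus gives $\zeta(0)=\hat\eta(0)+o(\varrho)$.

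In the time variable $\tau=\bar\omega t$, the plant becomes
\[
\zeta_0'=\zeta_1,\qquad\zeta_1'=\zeta_2,\qquad
\zeta_2'=f_0(\rho^3\zeta_0,\rho^2\zeta_1,\rho\zeta_2)+\tilde u+O(1).
\]
Let $\zeta^*$ solve \eqref{eq:model} from $\hat\eta(0)$ with input $\tilde u$. On $[0,2T_0]$ it satisfies $|\zeta^*|\le C_1\varrho$, for an absolute constant $C_1$. As long as $|\zeta|\le(C_1+1)\varrho$, we have $|\eta|\le\bar\omega^2|\zeta|\le\varrho^2$. Then \eqref{eq:alt} gives $\zeta_2'=f_0(\zeta)+\tilde u+o(\varrho)$. Since $f_0$ is globally Lipschitz, Gronwall's inequality yields $\zeta=\zeta^*+o(\varrho)$. For large $R$, the bound on $\zeta$ and this estimate therefore persist on all of $[0,2T_0]$.

For $\tau\in[T_0,2T_0]$, Lemma \ref{lem:model} gives $W(\zeta^*)\ge4\varrho$, and hence $|\zeta^*|\ge2\sqrt2\,\varrho$. Thus $|\eta|\ge\varrho$, the first alternative in \eqref{eq:alt} holds, and $\hat\eta=\zeta^*+o(\varrho)$. For large $R$, we conclude that $W(\hat\eta)\ge3\varrho>0$ and $|\hat\eta|\ge2\varrho\ge2|\hat\eta(0)|$.
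\end{proof}

\end{document}
```

Erratum: in equation `eq:model`, `\e ta_2` should read `\eta_2`, so the last term is $(\eta_2-\lambda\eta_1)_+$.
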